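\documentclass[10pt,conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumerate}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\bx}{\mathbf{x}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\bet}{\boldsymbol{\eta}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\E}{\mathsf{E}}
\renewcommand{\P}{\mathsf{P}}
\newcommand{\F}{\mathscr{F}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\dist}{\operatorname{dist}}

\title{The Excitation Threshold for Strong Consistency in
Mixed Linear Regression Models with Unknown Noise}
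\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study {\em Mixed Linear Regression (MLR)} with $K\ge2$ clusters when the
regressors and the hidden labels may depend arbitrarily on the past and the noise
distribution is unknown. We determine how much excitation strong consistency
requires. The noise is a martingale difference sequence with finitely many constant
conditional moments, and excitation is measured by an analogue $\Lambda(n)$ of the
smallest eigenvalue of a cluster's Gram matrix. If one of the regression hyperplanes
is parallel to no other, an estimator that depends only on $K$ converges almost
surely whenever $\Lambda(n)/n^{(2K-2)/(2K-1)}\to\infty$. No estimator can lower this
exponent, even for known Gaussian noise and i.i.d.\ labels. Without feedback the
threshold is exact: for non-increasing $\sigma_n$, excitation of order
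$n\sigma_n^2$ permits strong consistency if and only if
$\sum_n\sigma_n^{4K-2}=\infty$. For known noise moments we also obtain a convergence
rate that is optimal up to a logarithm. Two counterexamples show that neither the
condition on the hyperplanes nor a condition on higher noise moments can be dropped.
\end{abstract}

\section{Introduction} \label{sec:intro}

In {\em Mixed Linear Regression (MLR)}, each sample comes from one of $K$ linear
models, or clusters, and its label is not observed. When the regressors contain past
outputs and the labels follow an unknown rule, this is the problem of identifying a
switched system \cite{paoletti}. In this work we ask how rich the regressors must be
for strongly consistent estimates of the $K$ models to exist.

For $K=1$ the answer is classical. Let $\lambda_{min}(n)$ and $\lambda_{max}(n)$ be
the extreme eigenvalues of the Gram matrix. Least squares is strongly consistent for
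fixed regressors if $\lambda_{min}(n)\to\infty$ \cite{lrw}, and under feedback if,
in addition, $\lambda_{min}(n)/\log\lambda_{max}(n)\to\infty$ \cite{laiwei}. Neither
result needs the noise distribution. Both allow the excitation to fade, which is
essential in adaptive control \cite{chenguo}.

Wang and Paschalidis \cite{wp} set out to extend this theory to MLR. They prove that
a regularized mixed integer program is strongly consistent if there is no noise or
if $K=1$. For two noisy clusters they give a counterexample, which leaves open when
a noisy mixture can be estimated. Excitation conditions for noiseless switched
systems are refined in \cite{mu}, and \cite{bako} bounds the error of the same type
of estimator in terms of the size of the noise.

Consistency results for noisy dependent data use more structure. \cite{hld} allows
general switching and removes the bias of an algebraic method, with the noise law
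known up to a few parameters and with persistently exciting data.
\cite{llg23,llg24} analyze online EM algorithms for stationary ergodic regressors.
The closest result without persistent excitation is \cite{llg25}. It treats the
symmetric model $y=\pm\bx'\bbeta+\epsilon$ with Gaussian noise and a constant label
probability different from $1/2$. For bounded regressors, its recursive algorithm
has squared error $O(n^{2/3+\varepsilon}/\lambda_{min}(n))$. More general mixtures
are listed there as an open problem.

In statistics, \cite{hennig} shows that identifiability can fail when few
hyperplanes cover the regressors. Identifiability with unknown noise laws is
established in \cite{hunter,ma,kl} under non-parallelism conditions, and \cite{kl}
also considers mixing weights that depend on the regressor. The estimation results
in this literature (see also \cite{do}) concern i.i.d.\ data.

In this paper, we find the excitation threshold for every $K\ge2$, with arbitrary
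switching and an unknown noise law. Suppose each cluster receives excitation of order
$n\sigma_n^2$ from bounded regressors. We show that the counterparts of the two
classical conditions are
\[
\sum_{i\le n}\sigma_i^{4K-2}\to\infty
\qquad\text{and}\qquad
\frac{1}{\log n}\sum_{i\le n}\sigma_i^{4K-2}\to\infty .
\]
The first is necessary, and it is sufficient without feedback. The second is
sufficient under any feedback. Moreover, a single estimator with no tuning
parameters converges on almost every path on which the excitation outgrows
$n^{(2K-2)/(2K-1)}$. Thus the logarithmic requirement for one cluster becomes
$n^{2/3}$ for two clusters and $n^{4/5}$ for three, and knowing the noise law does
not lower it.

Our analysis borrows several ideas. Building an estimator from pairwise tests goes
back to Le Cam and Birg\'e \cite{birge}. Comparing transforms at two values of the
regressor in order to remove the noise is used in \cite{kl}. The exponent $4K-2$ is
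familiar from the minimax theory of location mixtures with a known kernel
\cite{hk,wy}, and our lower bound uses the moment matching of those papers. The
main new step is Lemma~\ref{lem:sep}. Removing an unknown noise law produces
measures with up to $2K^2$ atoms, which suggests a much larger exponent. We show that
at most $2K$ of these atoms can be close together. The resulting bound is not
uniform in the parameters, so we design the estimator to need no such uniformity.

Sec.~\ref{sec:form} defines the model and the estimator. Sec.~\ref{sec:main} contains
the main results, Sec.~\ref{sec:ex} gives examples, and Sec.~\ref{sec:con} concludes.

\textbf{Notation:} Bold lowercase letters are column vectors, a prime is a transpose,
and $\|\cdot\|$ is the Euclidean norm. We set $[n]=\{1,\ldots,n\}$ and
$[s]_+=\max\{s,0\}$, and $*$ is convolution. The relation $f(n)=\Omega(g(n))$ means
$\liminf f(n)/g(n)>0$. The positive constants $c,C$ may change from line to line. In
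almost sure (a.s.) statements, constants may depend on the sample path.

\section{Problem Formulation} \label{sec:form}

Fix $K\ge2$ and $d\ge1$, and put
\[
r=2K-1,\quad \gamma=1-\frac1r,\quad L=2K^2-1,\quad N=2K^4 .
\]
We observe $(\bx_i,y_i)\in\mathbb{R}^{d+1}$, where
\begin{equation} \label{eq:model}
y_i=f^*_{z_i}(\bx_i)+\epsilon_i,\qquad f_k^*(\bx)=\alpha_k^*+\bx'\bbeta_k^* .
\end{equation}
The labels $z_i\in[K]$ are hidden, and $\Omega_k^n=\{i\in[n]:z_i=k\}$. For some
filtration $\{\F_i\}$, the pair $(\bx_i,z_i)$ is $\F_{i-1}$ measurable and
$\epsilon_i$ is $\F_i$ measurable. This covers i.i.d., Markov, state-dependent and
adversarial labels. We call the model {\em open-loop} if the $\epsilon_i$ are i.i.d.\
and independent of the whole sequence $\{(\bx_i,z_i)\}$.

A parameter vector $\bth$ lists $K$ intercepts $\alpha_k$, $K$ slopes $\bbeta_k$ and
real numbers $m_2,\ldots,m_L$. We set $m_0=1$, $m_1=0$ and
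$f_k(\bx)=\alpha_k+\bx'\bbeta_k$. The true value is $\bth^*$, and $\err(\bth)$ is
the distance from $\bth$ to the nearest relabeling of $\bth^*$. We use the following
assumptions.
\begin{itemize}
\item[(A1)] The functions $f_1^*,\ldots,f_K^*$ are distinct.
\item[(A2)] At least one slope $\bbeta_k^*$ differs from all the others.
\item[(A3)] $\E[\epsilon_i^j|\F_{i-1}]=m_j^*$ for all $i$ and all $j\in[L]$, and
$\sup_i\E[|\epsilon_i|^p|\F_{i-1}]<\infty$ a.s.\ for some $p>2L$.
\item[(A4)] $\bth^*$ lies in a given closed set $\mathcal{C}$.
\end{itemize}
Assumption (A3) holds for any centered i.i.d.\ noise that is independent of the past
and has enough moments. No density or symmetry is needed. The set $\mathcal C$ may
encode the $\ell_0$, $\ell_1$ or $\ell_2$ regularization constraints of \cite{wp},
or it may be the whole space.

Let $\mathscr H$ be the family of unions of at most $N$ affine hyperplanes in
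$\mathbb R^d$. For $H\in\mathscr H$ let $\delta(\bx,H)=\min\{1,\dist(\bx,H)\}$, with
$\delta(\bx,\emptyset)=1$. For $R>0$, define the {\em excitation index}
\begin{equation} \label{eq:Lambda}
\Lambda_R(n)=\min_{k\in[K]}\ \inf_{H\in\mathscr H}
\sum_{i\in\Omega_k^n,\ \|\bx_i\|\le R}\delta(\bx_i,H)^2 .
\end{equation}
With one hyperplane through the origin and no truncation, the infimum would be the
smallest eigenvalue of $\sum_{i\in\Omega_k^n}\bx_i\bx_i'$. For mixtures, several
hyperplanes are unavoidable \cite{hennig}.

We now define the estimator. Let $\bh(y)=(1,y,\ldots,y^L)$, and let
$\bv_k(\bx;\bth)$ be the vector with entries
\[
\sum_{s=0}^j\binom{j}{s}m_s f_k(\bx)^{j-s},\qquad j=0,\ldots,L .
\]
By (A3), $\E[\bh(y_i)|\F_{i-1}]=\bv_{z_i}(\bx_i;\bth^*)$. The first entry of $\bv_k$
is $1$, so $\bu_k=\bv_k/\|\bv_k\|$ is well defined. Let $\tau=(\bth,\bet,k)$ consist
of a candidate $\bth$, a rival parameter vector $\bet$ and a cluster $k$. The
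{\em test vector} $\bg_i(\bx;\tau)$ is the unique maximizer over $\|\bg\|\le1$ of
\begin{multline*}
J(\bg)=\bg'\bu_k(\bx;\bet)-\|\bg\|^2/i\\
-i^2\sum_{l\in[K]}\Big([\bg'\bu_l(\bx;\bth)]_+^2+[-\bg'\bu_l(\bx;\bet)]_+^2\Big).
\end{multline*}
Up to a small error, $\bg_i'\bh(y_i)$ then has a nonpositive conditional mean under
$\bth$ and a nonnegative one under $\bet$, whatever the label is.

Take bounded deterministic weights $w_i\ge0$ with $\sum_i w_i/i<\infty$. Let
$\ell_n=\ell^0_n+\sum_{i\le n}w_i^2$, where $\ell_n^0=\log(n+1)$ unless we say
otherwise. Define
\begin{align}
T_n(\tau)&=\sum_{i\in[n]}w_i\,e^{-2\|\bx_i\|}\,\bg_i(\bx_i;\tau)'\bh(y_i),\notag\\
S_n(\bth)&=\|\bth\|+\max_{t\in[n]}\ \max_{\|\bet\|\le t,\ k\in[K]}
\frac{T_t(\bth,\bet,k)}{\ell_t}. \label{eq:S}
\end{align}
The estimate $\bth^n$ is any point of $\mathcal C$ with
\begin{equation} \label{eq:est}
S_n(\bth^n)\le\inf_{\bth\in\mathcal C}S_n(\bth)+1 .
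\end{equation}
The function $S_n$ is bounded below, and it is continuous by the next lemma. Hence a
measurable choice can be made from a countable dense subset of $\mathcal C$.

\begin{lemma} \label{lem:g}
Write $\bg_i=\bg_i(\bx;\bth,\bet,k)$.
\begin{itemize}
\item[(i)] $\bg_i'\bu_l(\bx;\bth)\le1/i$ and $\bg_i'\bu_l(\bx;\bet)\ge-1/i$ for all $l$.
\item[(ii)] If $\|\bar\bg\|\le1$ and
$\bar\bg'\bv_l(\bx;\bth)\le0\le\bar\bg'\bv_l(\bx;\bet)$ for all $l$, then
$\bg_i'\bu_k(\bx;\bet)\ge\bar\bg'\bu_k(\bx;\bet)-1/i$.
\item[(iii)] For $i\le n$, the map $(\bth,\bet)\mapsto e^{-\|\bx\|}\bg_i$ is
$Cn^{L+2}$-Lipschitz on $\{\|\bth\|,\|\bet\|\le n\}$, where $C$ depends only on $K$
and $d$.
\end{itemize}
\end{lemma}

\begin{proof}
Part (i) follows from $J(\bg_i)\ge J(\mathbf 0)=0$, and part (ii) from
$\bg_i'\bu_k(\bx;\bet)\ge J(\bg_i)\ge J(\bar\bg)$. For (iii), note that $J$ is
strongly concave with modulus $2/i$. If each $\bu_l$ moves by at most $s$, then
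$\nabla J$ changes by at most $Ci^2s$ on the unit ball, so the maximizer moves by at
most $Ci^3s$. The vectors $\bv_l$ are $Cn^{L-1}(1+\|\bx\|)^L$-Lipschitz in the
parameters, and so are the $\bu_l$ because $\|\bv_l\|\ge1$.
\end{proof}

Let $\bxi_i=e^{-\|\bx_i\|}\big(\bh(y_i)-\bv_{z_i}(\bx_i;\bth^*)\big)$. These are
martingale differences with $\|\bxi_i\|\le C(1+|\epsilon_i|^L)$. We split
$T_n=D_n+M_n$, where
\begin{align*}
D_n(\tau)&=\sum_{i\in[n]}w_ie^{-2\|\bx_i\|}\bg_i(\bx_i;\tau)'\bv_{z_i}(\bx_i;\bth^*),\\
M_n(\tau)&=\sum_{i\in[n]}w_ie^{-\|\bx_i\|}\bg_i(\bx_i;\tau)'\bxi_i .
\end{align*}
Let $M_n^*$ be the supremum of $|M_n(\tau)|$ over $\|\bth\|,\|\bet\|\le n$ and
$k\in[K]$.

\begin{lemma} \label{lem:M}
Suppose (A3) holds.
\begin{itemize}
\item[(i)] $M_n^*=O\big(\log(n+1)+\sum_{i\le n}w_i^2\big)$ a.s.
\item[(ii)] If the model is open-loop and $\sum_iw_i^2<\infty$, then $M_n^*=O(1)$ a.s.
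\end{itemize}
\end{lemma}

\begin{proof}
(i) Let $W_n=1+\sum_{i\le n}w_i^2$ and
\[
V_n=\frac12\sum_{i\le n}w_i^2\big(\|\bxi_i\|^2+\E[\|\bxi_i\|^2|\F_{i-1}]\big).
\]
Chow's theorem \cite{chow} states that, for $1\le s\le2$, a series of martingale
differences converges a.s.\ where the sum of their conditional absolute moments of
order $s$ is finite. Take $s=\min\{2,p/(2L)\}>1$. The variables
$\zeta_i=\|\bxi_i\|^2-\E[\|\bxi_i\|^2|\F_{i-1}]$ have bounded conditional moments of
order $s$, and $\sum_i(w_i^2/W_i)^s\le C\sum_iw_i^2/W_i^s<\infty$. So
$\sum_iw_i^2\zeta_i/W_i$ converges, and summation by parts gives $V_n=O(W_n)$ a.s.
The same argument with unit weights gives $\sum_{i\le n}\|\bxi_i\|^2=O(n)$ a.s.

The inequality $e^{u-u^2/2}\le1+u+u^2/2$ holds for all real $u$. Hence, for
martingale differences $X_i$, the process
\[
\exp\sum_{i\le n}\Big(X_i-\tfrac12X_i^2-\tfrac12\E[X_i^2|\F_{i-1}]\Big)
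\]
is a supermartingale (cf.\ \cite{bt}). For fixed $\tau$ it follows that
\[
\P\big(|M_n(\tau)|>V_n+u\big)\le2e^{-u}.
\]
Cover the range of $\tau$ by a grid of mesh $n^{-L-3}$ with $O(n^\omega)$ points,
where $\omega$ depends on $K$ and $d$. Take $u=(\omega+2)\log n$. By the
Borel--Cantelli lemma, a.s.\ $|M_n|\le V_n+u$ on the grid for all large $n$. By
Lemma~\ref{lem:g}(iii), leaving the grid adds at most
$Cn^{-1}\sum_{i\le n}\|\bxi_i\|=O(1)$.

(ii) Condition on $\{(\bx_i,z_i)\}$. The $\bxi_i$ are then independent and centered,
with bounded second moments. Fix a coordinate $j$, and consider the functions
\[
(i,\bx)\mapsto 1\{i\le n\}\,[\bg_i(\bx;\tau)]_j
\]
indexed by $(n,\tau)$, with $i\ge1$ treated as a real variable. They are bounded by
$1$. By the Tarski--Seidenberg theorem their subgraphs form a semialgebraic family,
and such a family has finite VC dimension \cite{sy}. For a class $\mathcal G$ with
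these two properties, any points $o_i$, any reals $c_i$ and independent random signs
$\varsigma_i$, the entropy bound \cite[Thm.~2.6.7, Cor.~2.2.8]{vw} gives
\[
\E\sup_{G\in\mathcal G}\Big|\sum_{i\le n_1}\varsigma_ic_iG(o_i)\Big|
\le C\Big(\sum_{i\le n_1}c_i^2\Big)^{1/2},
\]
with $C$ depending only on the VC dimension. Symmetrize \cite[Lemma~2.3.6]{vw},
apply this bound with $c_i=w_ie^{-\|\bx_i\|}\xi_{ij}$, and sum over $j$. We obtain
$\E\max_{n\le n_1}M_n^*\le C(\sum_iw_i^2)^{1/2}$. Now let $n_1\to\infty$.
\end{proof}

The last lemma shows how to verify excitation. It restricts the labels only through
their frequencies.

\begin{lemma} \label{lem:dither}
Let $\sigma_i\in[1/i,1]$ be non-increasing. Suppose there are deterministic $q\ge1$
and $C_0$ such that, for every hyperplane $H_0$, every $t>0$ and every $i>q$,
\begin{equation} \label{eq:small}
\P\big(\dist(\bx_i,H_0)\le t\sigma_i\,\big|\,\bx_1,\ldots,\bx_{i-q}\big)\le C_0t .
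\end{equation}
Suppose also that a.s.\ $\sum_{i\le n}\|\bx_i\|^2=O(n)$ and $|\Omega_k^n|=\Omega(n)$
for all $k$. Then a.s.\ $\Lambda_R(n)=\Omega(n\sigma_n^2)$ for some $R$.
\end{lemma}

\begin{proof}
Fix an integer $R$ and a rational $t\in(0,1)$. Choose polynomially many (in $n$)
hyperplanes so that, on the ball $\|\bx\|\le R$, the distance function of any
hyperplane within distance $1$ of the ball is within $t/n$ of that of a chosen one.
For a chosen hyperplane, apply the Azuma--Hoeffding inequality in each residue class
modulo $q$. Except with probability $O(e^{-cn})$, at most $(2C_0+1)tn$ indices
$i\le n$ have $\bx_i$ within $2t\sigma_i$ of it. By the Borel--Cantelli lemma, a.s.\
for all large $n$ and all hyperplanes $H_0$, at most $(2C_0+1)tn$ indices $i\le n$
satisfy both $\|\bx_i\|\le R$ and $\dist(\bx_i,H_0)\le t\sigma_i$. This holds for all
such $(R,t)$ simultaneously.

On a given path, choose $c$ with $|\Omega_k^n|\ge3cn$ for all $k$ and all large $n$.
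Choose $R$ so that at most $cn$ of the first $n$ regressors have norm above $R$, and
choose $t$ with $N(2C_0+1)t\le c$. Then $\Lambda_R(n)\ge cn\,t^2\sigma_n^2$ for all
large $n$.
\end{proof}

\section{Main Results} \label{sec:main}

\subsection{Noisy case with unknown noise distribution}

\begin{theorem} \label{thm:main}
Suppose Assumptions (A1)--(A4) hold, and let $\bth^n$ be given by (\ref{eq:est}) with
$w_i=i^{-1/2}$. Then $\err(\bth^n)\to0$ a.s.\ on the event that
\begin{equation} \label{eq:cond}
\frac{\Lambda_R(n)}{n^{(2K-2)/(2K-1)}}\to\infty\quad\text{for some }R .
\end{equation}
\end{theorem}

The proof rests on the following deterministic lemma.

\begin{lemma} \label{lem:sep}
Suppose (A1) and (A2) hold. Fix $R$, and fix $\bth$ with $\err(\bth)>0$. There exist
$k\in[K]$, $H\in\mathscr H$ and $c>0$ such that, for every $\|\bx\|\le R$, some
$\bar\bg$ with $\|\bar\bg\|\le1$ satisfies
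\begin{equation} \label{eq:sep}
\begin{gathered}
\bar\bg'\bv_l(\bx;\bth)\le0\le\bar\bg'\bv_l(\bx;\bth^*),\quad\forall l\in[K],\\
\bar\bg'\bv_k(\bx;\bth^*)\ge c\,\delta(\bx,H)^{r}.
\end{gathered}
\end{equation}
\end{lemma}

\begin{proof}
Identify a vector $\bg$ with the polynomial $\phi(y)=\bg'\bh(y)$. On polynomials of
degree at most $L$, define
\[
A=\sum_{s=0}^L\frac{m_s}{s!}\frac{d^s}{dy^s},\qquad
A_*=\sum_{s=0}^L\frac{m^*_s}{s!}\frac{d^s}{dy^s}.
\]
Then
\begin{equation} \label{eq:op}
\begin{aligned}
\bg'\bv_l(\bx;\bth)&=(A\phi)(f_l(\bx)),\\
\bg'\bv_l(\bx;\bth^*)&=(A_*\phi)(f^*_l(\bx)).
\end{aligned}
\end{equation}
For a finitely supported probability measure $\mu$, let
$(A_\mu\phi)(y)=\int\phi(y+s)\,d\mu(s)$. By Taylor's formula this operator has the
same form as $A$. All these operators are invertible, and they commute with each
other and with translations.

{\em Step 1: disjoint convex hulls.} Suppose that for every $\|\bx\|\le R$ the convex
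hulls of $\{\bv_l(\bx;\bth)\}_l$ and $\{\bv_l(\bx;\bth^*)\}_l$ are disjoint. By
compactness their distance is at least some $c>0$. So for each $\bx$ there is a unit
vector $\be$ with $\be'\bv_l(\bx;\bth^*)\ge\max_j\be'\bv_j(\bx;\bth)+c$ for all $l$.
The maximum is bounded uniformly in $\bx$. Subtracting it from the first entry of
$\be$ and rescaling gives (\ref{eq:sep}) with $H=\emptyset$.

{\em Step 2: removing the noise.} Otherwise the hulls meet at some $\bx_0$. Then there
are probability measures $\mu$ on $\{f_l^*(\bx_0)\}_l$ and $\nu$ on
$\{f_l(\bx_0)\}_l$ with $\int A_*\phi\,d\mu=\int A\phi\,d\nu$ for all $\phi$. Taking
$\phi(y)=y$ shows that $\mu$ and $\nu$ have the same mean. Taking translates of
$\phi$ shows that
\begin{equation} \label{eq:conv}
A_\mu A_*=A_\nu A .
\end{equation}
Given a polynomial $\psi$ of degree at most $L$, put $\phi=A_*^{-1}A_\nu\psi$. By
(\ref{eq:conv}), $A_*\phi=A_\nu\psi$ and $A\phi=A_\mu\psi$.

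Let $\mathcal A$ be the set of affine functions of the form $f_l^*+s$ with
$s\in\operatorname{supp}\nu$, or $f_l+s$ with $s\in\operatorname{supp}\mu$. It has at
most $2K^2=L+1$ elements, but they have at most $2K$ different slopes. Define
probability vectors on $\mathcal A$ as follows: $P_l^*$ is the law of $f_l^*+s$ for
$s\sim\nu$, and $P_l$ is the law of $f_l+s$ for $s\sim\mu$. If
$G:\mathcal A\to\mathbb R$ and
\begin{equation} \label{eq:interp}
\psi(f(\bx))=G(f),\quad\forall f\in\mathcal A,
\end{equation}
then by (\ref{eq:op}) the coefficient vector $\bg$ of $\phi$ satisfies
\begin{equation} \label{eq:pair}
\bg'\bv_l(\bx;\bth)=\langle G,P_l\rangle,\quad
\bg'\bv_l(\bx;\bth^*)=\langle G,P_l^*\rangle .
\end{equation}

{\em Step 3: choice of $G$.} We claim that some $G$ and $k$ satisfy
\begin{equation} \label{eq:G}
\langle G,P_l\rangle\le0\le\langle G,P_l^*\rangle\ \ \forall l,\qquad
\langle G,P_k^*\rangle>0 .
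\end{equation}
Suppose not. By Farkas' lemma, every $-P_k^*$ is then a nonnegative combination of
the vectors $P_l^*$ and $-P_l$. Summing over $k$ gives
\[
\sum_lp_lP_l^*=\sum_lq_lP_l,\qquad p_l\ge1,\quad q_l\ge0 .
\]
For each true slope $\bbeta$, let $\pi^*_{\bbeta}$ be the measure that puts mass $p_l$
at $\alpha_l^*$ for each $l$ with $\bbeta_l^*=\bbeta$. Let $\pi_{\bbeta}$ put mass
$q_l$ at $\alpha_l$ for each $l$ with $\bbeta_l=\bbeta$. Restricted to functions of
slope $\bbeta$, the last identity reads
\[
\pi^*_{\bbeta}*\nu=\pi_{\bbeta}*\mu .
\]
By (A2), one of the measures $\pi^*_{\bbeta}$ is a single atom. Hence
$\nu=\kappa*\mu$ for a finitely supported probability measure $\kappa$, which has
mean zero. Dividing Laplace transforms by that of $\mu$, we get
$\pi_{\bbeta}=\pi^*_{\bbeta}*\kappa$ for every true slope.

By (A1), the measures $\pi^*_{\bbeta}$ have $K$ atoms in total, while the measures
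$\pi_{\bbeta}$ have at most $K$. Convolution with a measure having two or more atoms
strictly increases the number of atoms. So $\kappa$ is the unit mass at $0$. Then
$\mu=\nu$, and (\ref{eq:conv}) gives $m_j=m_j^*$ for all $j$. Also
$\pi_{\bbeta}=\pi^*_{\bbeta}$, so each of the $K$ functions $f_l^*$ occurs among
$f_1,\ldots,f_K$. Thus $\err(\bth)=0$, a contradiction.

{\em Step 4: interpolation.} Fix $G$ and $k$ as in (\ref{eq:G}). Let $H$ be the union
of the hyperplanes $\{f=\tilde f\}$ over pairs $f,\tilde f\in\mathcal A$ with
different slopes. There are at most $\binom{2K^2}{2}\le N$ such pairs. For
$\bx\in H$, take $\bar\bg=\mathbf 0$. For $\bx\notin H$ the values $f(\bx)$,
$f\in\mathcal A$, are distinct, and
\[
\psi(y)=\sum_{f\in\mathcal A}G(f)\prod_{\tilde f\ne f}
\frac{y-\tilde f(\bx)}{f(\bx)-\tilde f(\bx)}
\]
has degree at most $L$ and satisfies (\ref{eq:interp}).

Choose $c_0>0$ so that distinct members of $\mathcal A$ with the same slope differ by
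at least $2c_0$. Fix $f$, and call $\tilde f\neq f$ {\em close} if
$|f(\bx)-\tilde f(\bx)|<c_0$. A close function cannot have the slope of $f$, and two
close functions cannot share a slope. Hence at most $2K-1=r$ functions are close.
Each of them satisfies
\[
|f(\bx)-\tilde f(\bx)|=\|\nabla f-\nabla\tilde f\|\dist(\bx,\{f=\tilde f\})
\ge c\,\delta(\bx,H).
\]
Therefore $\prod_{\tilde f\ne f}|f(\bx)-\tilde f(\bx)|\ge c\,\delta(\bx,H)^r$. The
numerators in $\psi$ have bounded coefficients for $\|\bx\|\le R$, and $\phi$ is a
fixed linear image of $\psi$. So $\|\bg\|\le C\delta(\bx,H)^{-r}$. By (\ref{eq:pair})
and (\ref{eq:G}), the vector $\bar\bg=C^{-1}\delta(\bx,H)^r\bg$ satisfies
(\ref{eq:sep}).
\end{proof}

For given $(R,k,H)$, write $\delta_i=\delta(\bx_i,H)$ if $z_i=k$ and
$\|\bx_i\|\le R$, and $\delta_i=0$ otherwise. The constant in Lemma~\ref{lem:sep}
depends on $\bth$ in a way we do not control. The running maximum in (\ref{eq:S})
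makes this harmless.

\begin{lemma} \label{lem:crit}
Suppose (A1)--(A4) hold. Consider a path on which $M_n^*=O(\ell_n)$ and, for some $R$,
\begin{equation} \label{eq:crit}
\limsup_{n\to\infty}\frac1{\ell_n}\sum_{i\le n}w_i\delta_i^r=\infty,
\quad\forall k\in[K],\ H\in\mathscr H .
\end{equation}
On this path, $\err(\bth^n)\to0$.
\end{lemma}

\begin{proof}
The function $e^{-2\|\bx\|}\|\bv_l(\bx;\bth^*)\|$ is bounded. So
Lemma~\ref{lem:g}(i) gives $D_t(\bth^*,\bet,k)\le C\sum_iw_i/i$ for all $t$, $\bet$
and $k$. Together with $M_t^*=O(\ell_t)$, this shows that
$B=1+\sup_nS_n(\bth^*)$ is finite. Hence
\begin{equation} \label{eq:B}
S_n(\bth^n)\le B,\quad\forall n .
\end{equation}
The term $t=1$ in (\ref{eq:S}) gives $S_n(\bth)\ge\|\bth\|-C$, so the sequence
$\{\bth^n\}$ is bounded. Let $\bth$ be one of its limit points. For $n\ge t$ we have
$S_t(\bth^n)\le S_n(\bth^n)\le B$. By continuity, $S_t(\bth)\le B$ for every $t$.

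Suppose $\err(\bth)>0$, and take $k$ and $H$ from Lemma~\ref{lem:sep}. Apply
Lemma~\ref{lem:g}(ii) to the samples with $z_i=k$ and $\|\bx_i\|\le R$, and
Lemma~\ref{lem:g}(i) to the others. This gives
\begin{equation} \label{eq:drift}
D_t(\bth,\bth^*,k)\ge c\,e^{-2R}\sum_{i\le t}w_i\delta_i^r-C\sum_i\frac{w_i}{i},
\end{equation}
with $c$ as in (\ref{eq:sep}). By (\ref{eq:crit}), $T_t(\bth,\bth^*,k)/\ell_t$ is
unbounded above. Since $\|\bth^*\|\le t$ for large $t$, this contradicts
$S_t(\bth)\le B$.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:main}]
Fix $k$ and $H$, and let $F(n)=\sum_{i\le n}\delta_i^r$. Since $r\ge2$, Jensen's
inequality gives
\begin{equation} \label{eq:jensen}
F(n)\ge n\Big(\frac{\Lambda_R(n)}{n}\Big)^{r/2}
=\sqrt n\,\Big(\frac{\Lambda_R(n)}{n^\gamma}\Big)^{r/2}.
\end{equation}
Using $\sum_{t\ge i}t^{-3/2}\le3i^{-1/2}$, we obtain
\[
\sum_{i\le n}\frac{\delta_i^r}{\sqrt i}\ge\frac13\sum_{t\le n}\frac{F(t)}{t^{3/2}}
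\ge\frac13\sum_{t\le n}\frac1t\Big(\frac{\Lambda_R(t)}{t^\gamma}\Big)^{r/2}.
\]
Under (\ref{eq:cond}), the right side divided by $\log n$ tends to infinity, while
$\ell_n=O(\log n)$. Lemmas~\ref{lem:M}(i) and \ref{lem:crit} complete the proof.
\end{proof}

Since $n\sigma_n^2/n^\gamma=(n\sigma_n^{4K-2})^{1/r}$, we have the following
consequence.

\begin{corollary} \label{cor}
Suppose (A1)--(A4) and the conditions of Lemma~\ref{lem:dither} hold, with
$n\sigma_n^{4K-2}\to\infty$. Then the estimator of Thm.~\ref{thm:main} is strongly
consistent.
\end{corollary}

\subsection{The excitation threshold}

In this subsection $\mathcal C$ is the whole space. Let $\sigma_n\in(0,1]$ be a given
non-increasing sequence. Call a model {\em $\sigma$-excited} if it satisfies
(A1)--(A3) and a.s.\ $\Lambda_R(n)=\Omega(n\sigma_n^2)$ for some $R$.

\begin{theorem} \label{thm:sharp}
\mbox{}
\begin{itemize}
\item[(i)] There is an estimator that is strongly consistent for all
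$\sigma$-excited open-loop models if and only if
\[
\sum_{n=1}^\infty\sigma_n^{4K-2}=\infty .
\]
If the series converges, there are two such models, with standard Gaussian noise and
i.i.d.\ labels, for which no estimator is even weakly consistent under both.
\item[(ii)] There is an estimator that is strongly consistent for all
$\sigma$-excited models, with or without feedback, if
\[
\limsup_{n\to\infty}\frac1{\log n}\sum_{i\le n}\sigma_i^{4K-2}=\infty .
\]
\end{itemize}
\end{theorem}

\begin{proof}
{\em Sufficiency.} We use (\ref{eq:est}) with $\ell_n^0=1$ in (i) and
$\ell_n^0=\log(n+1)$ in (ii). Let $s_t=\min\{\sigma_t^r,t^{-1/3}\}$ and
$I_n=\sum_{t\le n}s_t^2$. If $\sigma_n^r>n^{-1/3}$ for infinitely many $n$, then
$I_n\ge n^{1/3}$ for those $n$. Otherwise $I_n$ differs from
$\sum_{t\le n}\sigma_t^{2r}$ by a bounded amount. In both cases $I_n/\ell_n^0$ is
unbounded. So we can choose $0=n_0<n_1<\cdots$ with
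\[
I_{n_j}\ge j^4(\ell^0_{n_j}+n_{j-1}).
\]
Put $c_j=j^{-1}(\ell^0_{n_j}/I_{n_j})^{1/2}\le1$ and
\[
w_i=c_j\sum_{t=i}^{n_j}\frac{s_t}{t},\qquad n_{j-1}<i\le n_j .
\]
Then $w_i\le4i^{-1/3}$, so the weights are admissible. The dual form of Hardy's
inequality, $\sum_i(\sum_{t\ge i}b_t/t)^2\le4\sum_tb_t^2$, gives
\[
\sum_{n_{j-1}<i\le n_j}w_i^2\le4c_j^2I_{n_j}=4\ell^0_{n_j}/j^2 .
\]
Hence $\ell_{n_j}\le8\ell^0_{n_j}$, and in case (i) also $\sum_iw_i^2<\infty$. By
Lemma~\ref{lem:M}, $M_n^*=O(\ell_n)$ a.s.\ in both cases.

Fix $k$ and $H$. By (\ref{eq:jensen}), $F(t)\ge c\,ts_t$ for all large $t$. Also
$F(t)\le t$ and $\sum_ts_t/t\le4$. For large $j$, therefore,
\begin{align*}
\sum_{n_{j-1}<i\le n_j}w_i\delta_i^r
&=c_j\sum_{n_{j-1}<t\le n_j}\frac{s_t}{t}\big(F(t)-F(n_{j-1})\big)\\
&\ge c_j\big(c(I_{n_j}-n_{j-1})-4n_{j-1}\big)\\
&\ge\tfrac c2\,c_jI_{n_j}\ \ge\ \tfrac c2\,j\,\ell^0_{n_j}.
\end{align*}
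Thus (\ref{eq:crit}) holds, and Lemma~\ref{lem:crit} applies.

{\em Necessity.} Suppose the series converges. Replacing $\sigma_n$ by
$\max\{\sigma_n,1/n\}$ keeps it convergent and shrinks the class of models, so assume
$\sigma_n\ge1/n$.

Take $p_k=1/K$ and distinct $a_k\in(-1,1)$ with sum zero. The map
$(\mathbf p,\ba)\mapsto(\sum_kp_ka_k^j)_{j=0}^{r}$ from $\mathbb R^{2K}$ to itself has
a nonsingular Jacobian at this point, because up to column scaling the Jacobian is a
confluent Vandermonde matrix. By the inverse function theorem, there is a smooth
curve $(\mathbf p(\rho),\ba(\rho))$, $0\le\rho\le\rho_0$, starting at this point,
whose moments $\mu_j(\rho)=\sum_kp_k(\rho)a_k(\rho)^j$ satisfy
\begin{equation} \label{eq:match}
\mu_j(\rho)=\mu_j(0)\ \ (0\le j<r),\qquad\mu_r(\rho)=\mu_r(0)+\rho .
\end{equation}
We have $\dot\ba(0)\ne\mathbf 0$. Otherwise the equations for $j<K$ would force
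$\dot{\mathbf p}(0)=\mathbf 0$, contradicting the equation for $j=r$. Take $\rho_0$
small. Then the weights stay positive, the $a_k(\rho)$ stay distinct and in $(-1,1)$,
and $\ba(\rho)$ is at distance at least $c\rho$ from every permutation of $\ba(0)$.

Define an open-loop model $\P_\rho$ as follows. Let $\bx_i=\sigma_i\be_i$, with
$\be_i$ uniform on the unit ball. Let $z_i$ have law $\mathbf p(\rho)$ and let
$\epsilon_i\sim N(0,1)$, with all these variables independent. Set $\alpha_k^*=0$ and
$\bbeta_k^*=(a_k(\rho),0,\ldots,0)$. By Lemma~\ref{lem:dither}, $\P_\rho$ is
$\sigma$-excited.

Given that the first entry of $\bx_i$ is $s$, the density of $y_i$ relative to
$N(0,1)$ is
\[
\sum_kp_k(\rho)e^{a_k(\rho)sy-a_k(\rho)^2s^2/2}
=\sum_{j\ge0}\frac{\mu_j(\rho)s^j}{j!}\,\mathrm{He}_j(y).
\]
The Hermite polynomials $\mathrm{He}_j$ are orthogonal under $N(0,1)$, with squared
norms $j!$. Since $\mu_1(\rho)=0$, Jensen's inequality shows that the density is at
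least $e^{-1/2}$. Also $|\mu_j(\rho)-\mu_j(0)|\le Cj\rho$ and $|s|\le\sigma_i$. By
(\ref{eq:match}), the $\chi^2$ divergence between the laws of $(\bx_i,y_i)$ under
$\P_\rho$ and $\P_0$ is at most
\begin{equation} \label{eq:chi}
e^{1/2}\sum_{j\ge r}\frac{(Cj\rho)^2\sigma_i^{2j}}{j!}\le C\rho^2\sigma_i^{4K-2}.
\end{equation}
Kakutani's theorem \cite{kakutani} states that two product measures with equivalent
factors are equivalent if the squared Hellinger distances of the factors are
summable. These distances are bounded by (\ref{eq:chi}). So the laws of the entire
observed sequence under $\P_0$ and $\P_{\rho_0}$ are equivalent. An estimator that is
weakly consistent under both would converge a.s.\ under both along a subsequence, and
hence to two different limits on a set of probability one. This is impossible.
\end{proof}

\begin{remark}
\begin{enumerate}[(i)]
\item Take $\sigma_n^{4K-2}=n^{-1}\log^{-1-\varepsilon}(n+2)$. By
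Thm.~\ref{thm:sharp}(i), excitation of order $n^\gamma/(\log n)^{(1+\varepsilon)/r}$
is not enough for any estimator. So the exponent in (\ref{eq:cond}) is optimal for
all $K\ge2$ and $d\ge1$.
\item Lemma~\ref{lem:dither} holds for any fixed $N$. Allowing more hyperplanes in
(\ref{eq:Lambda}) therefore does not change the threshold.
\end{enumerate}
\end{remark}

\subsection{Noisy case with known noise moments}

If the first $2K-1$ conditional moments are known, (A2) is not needed and we obtain a
rate. In this subsection we set $L=r$ in (A3) and in the estimator.
Lemmas~\ref{lem:g} and \ref{lem:M} hold for any $L$.

\begin{theorem} \label{thm:rate}
Suppose (A1), (A3) and (A4) hold with $L=r$, and every $\bth\in\mathcal C$ has
$m_j=m_j^*$ for all $j$. Let $w_i=i^{-1/2}$. Then a.s.\ on the event (\ref{eq:cond}),
$\err(\bth^n)\to0$ and
\[
\err(\bth^n)=O\bigg(\Big(\frac{n^{\gamma}}{\Lambda_R(n)}\Big)^{K-\frac12}\log n\bigg).
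\]
\end{theorem}

\begin{proof}
For $f(\bx)=\alpha+\bx'\bbeta$, write $\|f\|=\|(\alpha,\bbeta)\|$. If $f\ne0$ and
$\|\bx\|\le R$, then
\begin{equation} \label{eq:aff}
|f(\bx)|\ge\frac{\|f\|}{4(R+1)}\,\delta(\bx,\{f=0\}).
\end{equation}
This is immediate if $\|\bbeta\|\ge\|f\|/(4R+4)$. Otherwise $|\alpha|\ge3\|f\|/4$,
and so $|f(\bx)|\ge\|f\|/2$.

For $\bth\in\mathcal C$ with $\err(\bth)>0$, let
$\Delta(\bth)=\max_k\min_l\|f_k^*-f_l\|$, which is positive, and let $k$ attain the
maximum. Let $2c_0$ be the smallest distance between two of the $f_l^*$. If
$\Delta(\bth)<c_0$, matching each $f_j^*$ to its nearest $f_l$ is a bijection, and
$\err(\bth)\le\sqrt K\Delta(\bth)$. In that case all but one of the $f_l$ are at
distance at least $c_0$ from $f_k^*$. If $\Delta(\bth)\ge c_0$, all of them are. In
either case, $\prod_l\|f_k^*-f_l\|\ge c_0^{K-1}\Delta(\bth)$.

Consider the polynomial of degree $r$
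\[
\psi(y)=\pm\prod_{l\in[K]}(y-f_l(\bx))\prod_{l\ne k}(y-f_l^*(\bx)),
\]
with the sign chosen so that $\psi(f_k^*(\bx))\ge0$. Let $H$ be the union of the zero
sets of the $r$ functions $f_k^*-f_l$ and $f_k^*-f_l^*$ that appear in
$\psi(f_k^*(\bx))$. Take $\bar\bg$ to be a small constant times the coefficient
vector of $A_*^{-1}\psi$. Since $A=A_*$, (\ref{eq:op}) and (\ref{eq:aff}) show that
(\ref{eq:sep}) holds with $c=c_1\Delta(\bth)$, where $c_1>0$ is uniform over bounded
sets of $\bth$.

This replaces Lemma~\ref{lem:sep}, the only place where (A2) was used. So
$\err(\bth^n)\to0$, as in Thm.~\ref{thm:main}. Now use (\ref{eq:drift}) with
$\bth=\bth^n$ and $t=n$, together with (\ref{eq:B}) and Lemma~\ref{lem:M}(i). We get
\[
\Delta(\bth^n)\,n^{-1/2}F(n)\le\Delta(\bth^n)\sum_{i\le n}i^{-1/2}\delta_i^r
=O(\log n).
\]
The bound (\ref{eq:jensen}) holds for all $k$ and $H$, and the rate follows.
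\end{proof}

\begin{remark}
Let $\sigma_n=n^{-a}$ with $0\le a<1/(4K-2)$. For excitation of order $n\sigma_n^2$,
the rate is $\log n/(\sqrt n\,\sigma_n^{2K-1})$. It is minimax optimal up to the
logarithm. To see this, take $\rho=c/(\sqrt n\,\sigma_n^{2K-1})$ with $c$ small. Since
$\sum_{i\le n}\sigma_i^{2r}\le Cn\sigma_n^{2r}$, (\ref{eq:chi}) shows that the laws of
the first $n$ samples under $\P_0$ and $\P_\rho$ are within $1/2$ in total variation.
Under one of these two models, any estimator errs by at least a constant times $\rho$
with probability at least $1/4$.
\end{remark}

\subsection{Counterexamples without (A2) or (A3)} \label{sec:counter}

In both examples the samples are i.i.d., the regressors are uniform on a ball, and
the labels are independent of the regressors. So $\Lambda_R(n)$ grows linearly.

The first example extends the one in \cite{wp}. Fix slopes with any multiplicities
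$n_{\bbeta}\ge2$ summing to $K$. These are exactly the patterns that (A2) excludes.
Let $\mu$ and $\nu$ be the centered Bernoulli laws with success probabilities $1/2$
and $1/3$. Choose a slope $\bbeta$ uniformly, and then draw the intercept and the
noise independently, with one of the following two pairs of laws:
\begin{align*}
&\mu^{*(n_{\bbeta}-1)} &&\text{and}\quad \nu*N(0,1),\\
&\mu^{*(n_{\bbeta}-2)}*\nu &&\text{and}\quad \mu*N(0,1).
\end{align*}
Both models have $K$ distinct clusters and i.i.d.\ noise, and they give the data the
same law. Their intercepts differ by $1/6$.

The second example concerns the noise. It is observed in \cite{kl} that a zero
conditional mean does not identify a mixture. We show that even $2K-2$ known
conditional moments do not. Take the curve in (\ref{eq:match}), $d=1$,
$|x|\le1/4$ and $\varphi(y)=e^{-|y|}/2$. Let
\[
Q_\rho(y|x)=\sum_kp_k(\rho)\,\varphi(y-a_k(\rho)x).
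\]
The first model has slopes $\ba(0)$, label law $\mathbf p(0)$ and noise density
$\varphi$. The second has slopes $\ba(\rho_0)$ and label law $\mathbf p(\rho_0)$, and
the density of $y$ given $x$ and $z=k$ is
\[
\varphi(y-a_k(\rho_0)x)+Q_0(y|x)-Q_{\rho_0}(y|x).
\]
This function is at least $(2e^{-1/4}-e^{1/4})\varphi(y)>0$. By (\ref{eq:match}),
$Q_0-Q_{\rho_0}$ integrates every polynomial of degree at most $2K-2$ to zero. So the
function is a density, and the noise has exponential tails and the same first $2K-2$
conditional moments as $\varphi$. Averaging over $k$ shows that both models give $y$
the conditional density $Q_0$. Hence the number $2K-1$ of moments in
Thm.~\ref{thm:rate} cannot be reduced. In particular, the martingale difference
property is not enough for any $K\ge2$, even with a known constant variance.

\section{Examples} \label{sec:ex}

We check the conditions analytically in two settings. In both, the noise is centered
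and i.i.d.\ with a moment of order above $2L$, and each cluster has positive lower
frequency.

\subsection{MLR with i.i.d.\ regressors}
Suppose the regressors are i.i.d.\ with a bounded density and bounded support. Then
(\ref{eq:small}) holds with $\sigma_i=1$. Under (A1), (A2) and (A4),
Corollary~\ref{cor} gives strong consistency, however the labels depend on the
regressors and the past. This includes the two models simulated in \cite{wp}, with
Gaussian and with uniform noise, since their two slopes differ.

\subsection{MLR under feedback with a vanishing probing signal}
Consider the switched system
\begin{align*}
y_i&=\alpha_{z_i}+a_{z_i}y_{i-1}+b_{z_i}u_{i-1}+\epsilon_i,\\
u_{i-1}&=U(y_{i-1})+\sigma_ie_i ,
\end{align*}
with regressor $\bx_i=(y_{i-1},u_{i-1})$ and distinct pairs $(a_k,b_k)$. The $e_i$
are i.i.d.\ and bounded. Both $e_i$ and $\epsilon_i$ have bounded densities and are
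independent of everything generated before them. The feedback law $U$ is
$\lambda$-Lipschitz, and $\max_k(|a_k|+\lambda|b_k|)<1$, which gives
$\sum_{i\le n}\|\bx_i\|^2=O(n)$ a.s.

To verify (\ref{eq:small}) with $q=1$, take a line with unit normal $(c_1,c_2)$. If
$|c_2|\ge1/(4+4\lambda)$, the bound follows from the density of $e_i$. Otherwise the
map $y\mapsto c_1y+c_2U(y)$ shrinks distances by a factor of at most $2$, and the
bound follows from the density of $\epsilon_{i-1}$. By Corollary~\ref{cor}, the
system is identified a.s.\ with $\sigma_i=i^{-a}$ for any $0\le a<1/(4K-2)$.

\section{Conclusions} \label{sec:con}

A noisy mixture of $K$ linear regressions can be estimated with strong consistency
under arbitrary hidden switching and feedback, without knowledge of the noise law.
The critical growth of the excitation is $n^{(2K-2)/(2K-1)}$. In open loop the
threshold is given exactly by the divergence of $\sum_n\sigma_n^{4K-2}$.

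Several questions remain. Under feedback, our necessary and our sufficient conditions
differ by a factor $\log n$ in this sum, and we do not know whether the factor is
needed. We have not minimized $L$ or $N$, our rate requires known noise moments, and
all clusters must share the same noise moments. Finally, the estimator solves a
nonconvex min-max problem. It would be useful to reach the same threshold with a
recursive algorithm.

\end{document}
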